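\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar\sigma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title[Phase Separation with Random Costs]{Phase Separation in a Cournot Market
with Random Costs, and the Wulff Construction for the Random Field Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Gibbs equilibrium of a Cournot oligopoly with two output levels,
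nearest-neighbor local competition and independent Gaussian costs, on a torus
of dimension $d\geq3$. The temperature is low, and the dispersion of costs is
small but does not depend on the number of firms. For an explicit interval of
demand, the market is shown to separate into high-output and low-output regions
that minimize a deterministic surface energy. The main step is an almost sure
large deviation principle of surface order for the random field Ising model in
the same regime. It also gives the Wulff construction for that model at fixed
magnetization. When the minority region is small it is a single Wulff droplet.
For nonzero disorder the costs then determine its position, and the free energy
has non-Gaussian fluctuations.
\end{abstract}

\maketitle

\section{Introduction}

When the agents of a potential game make random errors of logit type, their
long-run behavior is described by a Gibbs measure, and the size of the errors
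is the temperature \cite{Bl,Ca}. Campbell \cite{Ca} applied this idea to the
Cournot oligopoly. He found no phase transition in the standard model, and
expected one after adding a nearest-neighbor term for increased local
competition. He also asked whether random marginal costs can cause a
transition. We treat the two modifications together, for firms that choose
between a high and a low output.

The market price is a negative feedback on total output. Suppose the local
interaction has two phases, and demand calls for an average output between
them. The feedback then holds the price at the value where the phases coexist,
and the market must contain both. This much follows from convexity. It says
nothing about how the phases are arranged, because the arrangement is decided
by terms of the order of a surface area.

Without random costs, finding the arrangement is the Wulff problem for the
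Ising model. It was solved in the plane in \cite{DKS,IS}, and in higher
dimensions by Bodineau \cite{Bo} and by Cerf and Pisztora \cite{CP}. Wouts
\cite{W} allowed random ferromagnetic couplings, which preserve the spin-flip
symmetry. Random costs destroy that symmetry, since they turn the local model
into the random field Ising model. That model has a single phase in the plane
\cite{AW}. For $d\geq3$ it has two phases at low temperature and weak disorder
\cite{Im,BK,DZ}, and indeed at every subcritical temperature if the disorder is
weak enough \cite{DLX}. These results construct the pure phases, but do not
describe a sample that contains both. The closest work we know is that of Dirr
and Orlandi \cite{DO}. They find the sharp-interface limit of a
Ginzburg--Landau energy in a random field whose strength tends to zero
logarithmically with the size of the system. We know of no earlier Wulff
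construction for the random field Ising model at a fixed disorder strength.

We give one here, for $d\geq3$, low temperature and weak Gaussian disorder. The
idea is to recover the missing symmetry in two ways. First, the logarithms of
the probabilities of an event and of its spin flip differ by about $L^{d/2}$ in
a system of side $L$. This is negligible next to $L^{d-1}$ exactly when
$d\geq3$. We may therefore study two samples with the same costs and opposite
patterns. Second, two samples can be exchanged on any region without changing
their total field energy. The exchange removes both interfaces at once, and its
cost is a ratio of four partition functions that has good monotonicity
properties.

Several ingredients are borrowed. The ratio of four partition functions is the
surface tension used for planar decay of correlations in \cite{AP,AHP}, and
exchanging two samples is the cluster swapping of \cite{Sh,AHP}. Our Peierls
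estimate is a two-sample, many-contour version of the argument of Ding and
Zhuang \cite{DZ}, with the coarse graining of \cite{Ch,FFS}. The covering of an
interface by flat boxes, and the choice of a good section in each, come from
\cite{Bo,CP}. The opposite regime of weak local coupling, where the feedback is
compatible with rapid mixing, is studied in \cite{MS}.

The results are stated in Sections~\ref{S:game}--\ref{S:drop} and proved in the
appendices.

\section{Potential Games and Random Costs}\label{S:game}

Place $n=L^d$ firms on $\T_L=(\Z/L\Z)^d$. Firm $x$ chooses high or low output,
$\sigma_x=\pm1$, and receives
\[
\Pi_x=\sigma_x\Big(h+\eps\eta_x-\frac{2b}{n}\sum_{y\neq x}\sigma_y
+\sum_{y\sim x}\sigma_y\Big).
\]
Here $h$ is the demand intercept less the mean marginal cost, and $b>0$
measures the slope of demand. The strength of local competition is our unit.
The cost advantages $\eta_x$, $x\in\Z^d$, are independent standard Gaussians,
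and we use those in $\{0,\dots,L-1\}^d$. We write $\PP$ and $\E$ for their law
and expectation. With $M=\sum_x\sigma_x$, the game has the potential
\[
V=-\frac bn M^2+hM+V_0,\qquad
V_0=\sum_{\langle x,y\rangle}\sigma_x\sigma_y+\eps\sum_x\eta_x\sigma_x .
\]
Its Gibbs equilibrium is $\pi\propto e^{\beta V}$.

The random field Ising measure is $\mu=e^{\beta V_0}/Z$. Putting $m=h/(2b)$ and
completing the square gives
\[
\pi=\frac{w\,\mu}{\mu(w)},\qquad w=\exp\{-\beta b(M-mn)^2/n\}.
\]
We include the case $b=\infty$ of a fixed total output. It means
$w=\mathbf 1\{M=M_L\}$, where the $M_L$ are deterministic attainable values and
$M_L/n\to m$. In both cases let $\cZ=Z\mu(w)$.

Write $\mu^\pm_\Lambda$ for the random field Ising measure in a finite set
$\Lambda$ with constant boundary condition. Let
\[
m^*=\lim_{\Lambda\uparrow\Z^d}\E\,\mu_\Lambda^+(\sigma_0),\qquad
p(\lambda)=\lim_{L\to\infty}\frac1{\beta n}
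\E\log\sum_\sigma e^{\beta(V_0+\lambda M)} .
\]
The function $p$ is convex and even, and $\partial p(0)=[-m^*,m^*]$
\cite{AW,Bv}. The bulk behavior of the market is elementary.

\begin{proposition}\label{P:bulk}
Let $d\geq1$, $\beta>0$, $\eps\geq0$ and $0<b<\infty$. The free energy of the
market is
\begin{equation}\label{E:f}
f(h)=\lim_{L\to\infty}\frac1{\beta n}\E\log\sum_\sigma e^{\beta V}
=\min_{\lambda\in\R}\Big\{p(\lambda)+\frac{(h-\lambda)^2}{4b}\Big\}.
\end{equation}
The minimizer $\lambda(h)$ is unique, and $M/n\to f'(h)=(h-\lambda(h))/(2b)$ in
probability. We have $\lambda(h)=0$ if and only if $|h|\leq2bm^*$. If $m^*>0$,
then $f$ is not analytic at $h=\pm2bm^*$.
\end{proposition}

Thus $\lambda(h)$ is the limiting price net of mean cost. To describe the
geometry, regard $\sigma$ as the function on $\T=(\R/\Z)^d$ equal to $\sigma_x$
on $(x+[0,1)^d)/L$. The space $\mathcal X$ of measurable functions
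$\T\to[-1,1]$ is compact in the weak topology. We metrize it by
\[
\rho(g,g')=\sum_{k\in\Z^d}c_k\,|\hat g(k)-\hat g'(k)|,\qquad
c_k>0,\quad\sum c_k=1 .
\]
Given a norm $\tau$ on $\R^d$ and $u\in BV(\T;\{\pm1\})$, let
\[
\cP(u)=\int_{\partial^*\{u=1\}}\tau(\nu)\,d\mathcal H^{d-1},
\]
where $\nu$ is the unit normal to the reduced boundary. Put $I(m^*u)=\cP(u)$,
and put $I=\infty$ on the rest of $\mathcal X$. The following is our main
result.

\begin{theorem}\label{T:ldp}
Let $d\geq3$. There are $\beta_0,\eps_0>0$, depending only on $d$, with the
following property. If $\beta_0\leq\beta<\infty$ and $0\leq\eps\leq\eps_0$,
then $m^*>0$ and there is a deterministic norm $\tau$ such that, for almost
every $\eta$,
\[
-\inf_{A^\circ}I\leq\liminf_{L\to\infty}\frac{\log\mu(A)}{L^{d-1}}
\leq\limsup_{L\to\infty}\frac{\log\mu(A)}{L^{d-1}}\leq-\inf_{\bar A}I
\]
for all Borel sets $A\subset\mathcal X$.
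\end{theorem}

The assertion $m^*>0$ is the theorem of \cite{BK,DZ}, and we take $\beta_0$ and
$\eps_0$ so that it applies. The surface tension $\tau$ is defined in
\eqref{E:tau}.

\section{Example: Cournot Oligopoly with Local Competition}\label{S:cournot}

For $|m|<m^*$, let $I_m$ be the minimum of $I(g)$ subject to $\int g=m$. Let
$\cM$ be the compact set of minimizers. Its elements describe partitions of the
market, with least surface energy, into a high-output region of volume
$(1+m/m^*)/2$ and a low-output region.

\begin{theorem}\label{T:market}
Take $d,\beta,\eps$ as in Theorem~\ref{T:ldp}. Let $0<b\leq\infty$ and
$|m|<m^*$. For almost every $\eta$ and every $\kappa>0$,
\[
\lim_{L\to\infty}\frac{\log\mu(w)}{L^{d-1}}=-I_m,\qquad
\limsup_{L\to\infty}\frac{\log\pi\big(\rho(\sigma,\cM)\geq\kappa\big)}{L^{d-1}}<0 .
\]
\end{theorem}

For $b=\infty$ this is the Wulff construction in the canonical ensemble. For
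finite $b$ it describes the market throughout the interval $|h|<2bm^*$. In this
interval the net price does not respond to demand. A rise in demand is met
entirely by an expansion of the high-output region.

The roles of the hypotheses can be read from \eqref{E:f}. If the local
interaction is removed, the same formula holds with
$p(\lambda)=\beta^{-1}\E\log2\cosh\beta(\lambda+\eps\eta_0)$. Then $f$ is
analytic, so random costs alone cause no transition. If $d=2$ and $\eps>0$,
then $p$ is differentiable \cite{AW}, so there is no interval of constant
price. For $d=2$ and $\eps=0$, a guess recorded in \cite{Ca} is that the firms
align at low temperature when $b$ is below a threshold, and that there is no
transition above it. Proposition~\ref{P:bulk} shows that neither happens in the
infinite-agent limit. For every $b>0$ the mean output tends to zero at $h=0$,
and below the Ising critical temperature $f$ is singular at $h=\pm2bm^*$.

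\section{Example: A Single Low-Output Region}\label{S:drop}

Let $m=m^*(1-2v)$ with $v>0$ small. Let $\cW$ be the Wulff shape
$\{x:x\cdot\xi\leq\tau(\xi)\text{ for all }\xi\}$, dilated to have volume $v$,
and put $u_z=1-2\cdot\mathbf 1_{z+\cW}$ for $z\in\T$. The surface energy does
not depend on $z$. Without random costs, translation invariance makes all
positions of the droplet equally likely. With random costs, one position is
selected.

Put $K=\lfloor L^{1/(10d)}\rfloor$. Fix a product partition of $\T_L$ into
\emph{blocks} $B$ with sides between $K^2$ and $2K^2$. Let $Z_B^\pm$ be the
partition function of $\mu_B^\pm$. The advantage of high output in $B$ is
$\Delta_B=\frac12\log(Z_B^+/Z_B^-)$, which depends only on the costs in $B$.
With $u_z(B)$ the average of $u_z$ over the rescaled block, define
\[
X_L(z)=n^{-1/2}\sum_Bu_z(B)\,\Delta_B .
\]

\begin{theorem}\label{T:drop}
Take $d,\beta,\eps$ as in Theorem~\ref{T:ldp}. There is $v_0>0$ such that
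$\cM=\{m^*u_z:z\in\T\}$ for $0<v<v_0$. For such $v$, for $0<b\leq\infty$ and
for $\eps>0$, the following hold.
\begin{enumerate}
\item If $z_L$ maximizes $X_L$, then
$\pi(\rho(\sigma,m^*u_{z_L})\geq\kappa)\to0$ in $\PP$-probability for every
$\kappa>0$.
\item There are constants $a\geq\beta\eps m^*$ and $s\geq0$ such that
\[
\frac{\log\cZ-\E\log\cZ}{\sqrt n}\ \Longrightarrow\
sG+\max_zX(z)-\E\max_zX(z),\qquad X(z)=a\int_\T u_z\,dW .
\]
Here $W$ is white noise and $G$ is an independent standard Gaussian. The limit
is not Gaussian.
\end{enumerate}
\end{theorem}

The shape of the low-output region is therefore the same for almost all costs,
while its location is a function of the costs. Part (2) contrasts with the
central limit theorem for the unconstrained model \cite{Cj}.

\section{Conclusion}

In three or more dimensions, the transition that Campbell expected from local
competition occurs at low temperature and survives weak random costs. It takes
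the form of a macroscopic division of the market at a fixed net price. Our
proof does not reach the whole ordered phase, because the contour estimates of
Appendix~\ref{S:A} need low temperature. We have also not treated a continuum
of output levels.

\appendix

\section{Proof of the Contour Estimates}\label{S:A}

From now on $d\geq3$, except in the proof of Proposition~\ref{P:bulk}.
``Eventually'' means for almost every $\eta$ and all large $L$. In
Lemma~\ref{L:peierls} the constants $C,c$ depend only on $d$. Elsewhere they
may also depend on the parameters of the model. Distances between sites are
measured in $\ell^\infty$.

We use Gaussian concentration in the following form. If $F$ depends on $N$ of
the costs and has partial derivatives bounded by $a$, then
\begin{equation}\label{E:conc}
\PP(|F-\E F|>t)\leq2e^{-t^2/(2a^2N)} .
\end{equation}

\begin{lemma}\label{L:sym}
For each $L$, take a deterministic family of polynomially many nonempty sets of
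configurations. Eventually, every set $A$ in the family satisfies
\[
|\log\mu(A)-\E\log\mu(A)|\leq L^{d-5/4},\qquad
|\log\mu(A)-\log\mu(-A)|\leq2L^{d-5/4}.
\]
\end{lemma}

\begin{proof}
The partial derivatives of $\log\mu(A)$ are at most $2\beta\eps$. By
\eqref{E:conc}, the first bound fails with probability at most
$2e^{-cL^{d-5/2}}$. The second follows because $\mu(A)$ and $\mu(-A)$ have the
same law.
\end{proof}

Let $(\sigma,\sigma')$ be a pair of configurations, and write $\partial\sigma$
for the set of edges across which $\sigma$ changes sign. Consider the endpoints
of the edges of $\partial\sigma\cup\partial\sigma'$. A \emph{contour} is a
$*$-connected component of this set, where sites at distance one are
$*$-adjacent. A contour is \emph{small} if it has fewer than $K$ sites. Let
$\Gamma$ be the union of the other contours.

A small contour $\gamma$ lifts to $\Z^d$. Its \emph{hull} is the complement of
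the infinite nearest-neighbor component of $\Z^d\setminus\gamma$. The edges of
$\partial\sigma$ with endpoints in $\gamma$ meet each plaquette an even number
of times, so they form the edge boundary of a subset of the hull. Flipping
$\sigma$ on that subset erases them. Let $\bs,\bs'$ be the configurations
obtained by erasing all small contours from $\sigma,\sigma'$. Let $U$ be the
union of the hulls of the small contours.

\begin{lemma}\label{L:hull}
We have $(\sigma,\sigma')=(\bs,\bs')$ outside $U$. Every nearest-neighbor
component of $U$ has diameter less than $K$.
\end{lemma}

\begin{proof}
The first assertion is clear. For the second, work with the periodic lift.
Suppose $x$ is in the hull of $\gamma$, and a neighbor $y$ is outside that hull
but in the hull of $\gamma'$. Then $x\in\gamma$, so $y\notin\gamma'$, and $y$
lies in a finite component of $\Z^d\setminus\gamma'$. A unit cube that meets
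$\gamma$ misses $\gamma'$, so all of $\gamma$ lies in this component. The
complement of the hull of $\gamma'$ is thus an infinite connected set that
misses $\gamma$. Hence the hull of $\gamma'$ strictly contains the hull of
$\gamma$. It follows that a maximal hull has no outside neighbor in $U$.
\end{proof}

Let $\cS(S)$ be the set of configurations $s$ such that the endpoints of
$\partial s$ lie in some set of at most $S$ sites, all of whose $*$-components
have at least $K$ sites. Thus $\bs,\bs'\in\cS(|\Gamma|)$.

\begin{lemma}\label{L:peierls}
For large $L$ and $S\geq L^{d-3/2}$ we have $|\cS(S)|\leq e^{CS}$. If $\beta_0$
is large and $\eps_0$ is small, then eventually
\begin{equation}\label{E:peierls}
\mu\otimes\mu(|\Gamma|\geq S)\leq e^{-\beta S/2}
\qquad\text{for all }S\geq L^{d-3/2}.
\end{equation}
\end{lemma}

\begin{proof}
For $2^k\leq L$, fix a product partition of $\T_L$ into cells with sides in
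$[2^k,2^{k+1})$. For $s\in\cS(S)$, let $s_k$ equal the majority value of $s$ on
each cell. Put $r=2^{k(d-1)}$. Apply the discrete $L^1$ Poincar\'e inequality
to cells and to unions of two adjacent cells. Since $|\partial s|\leq dS$, it
gives
\[
|\{s\neq s_k\}|\leq C2^kS,
\]
and shows that $s_k$ changes sign across at most $CS/r$ pairs of adjacent
cells. Let $k_*$ be the first $k$ for which $CS/r<1$ or there is only one cell.
Then $s_0=s$, the configuration $s_{k_*}$ is constant, and $S/r\geq c$ for
$k\leq k_*$.

We claim that, for $k\leq k_*$, the number of possible $s_k$ is at most
\begin{equation}\label{E:count}
\exp\{C(k+1)S/r\}.
\end{equation}
It suffices to count the sets of pairs across which $s_k$ changes sign. If
$r>\sqrt K$, then $k\geq c\log L$ and we may choose the pairs freely.

Suppose $r\leq\sqrt K$. Each $*$-component in the definition of $\cS(S)$ is
covered by a $*$-walk at most twice as long as its size. Every $r$ steps,
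record the cell of side comparable to $r$ that the walk occupies. There are at
most $S/K$ walks and $CS/r$ recorded cells, and consecutive cells of a walk are
equal or touch. So there are at most $e^{CS/r}n^{S/K}\leq e^{C'S/r}$ records.
Each pair that we count contains an edge of $\partial s$, and so lies within
distance $Cr$ of a recorded cell. We therefore choose at most $CS/r$ pairs out
of $(CS/r)r^d$. This proves \eqref{E:count}. The case $k=0$ bounds $|\cS(S)|$.

Let $F(s)=\log Z(\eta s)$, where the argument of $Z$ is the field. Reversing
the costs on $D=\{s_k\neq s_{k+1}\}$ exchanges $F(s_k)$ and $F(s_{k+1})$. Their
difference thus has mean zero, conditionally on the other costs. Also
$|D|\leq C2^kS$. Apply \eqref{E:conc} conditionally, and take a union bound
using \eqref{E:count}. For a large constant $C$ we get
\[
|F(s_k)-F(s_{k+1})|\leq C\beta\eps S\,(k+1)2^{-k(d-2)/2}
\quad\text{for all }s\in\cS(S),
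\]
except with probability $2\exp\{-(k+1)^2S/r\}\leq2e^{-c\log^2L}$. These
probabilities are summable over $k<k_*$, integers $L^{d-3/2}\leq S\leq n$, and
$L$. Since $Z(-\eta)=Z(\eta)$ and $d\geq3$, summing the increments shows that
eventually
\[
Z(\eta s)\leq e^{C\beta\eps S}Z(\eta)\qquad\text{for all }s\in\cS(S).
\]

If $\bs=s$, the weight of $\sigma$ in the field $\eta$ equals
$e^{-2\beta|\partial s|}$ times the weight of $\sigma s$ in the field $\eta s$.
Hence
\[
\mu\otimes\mu(\bs=s,\ \bs'=s')\leq
e^{-2\beta(|\partial s|+|\partial s'|)}\,\frac{Z(\eta s)Z(\eta s')}{Z(\eta)^2}.
\]
When $|\Gamma|=S$ we have $|\partial\bs|+|\partial\bs'|\geq S/2$. Therefore
$\mu\otimes\mu(|\Gamma|=S)\leq e^{(C+C\beta\eps-\beta)S}$, and
\eqref{E:peierls} follows.
\end{proof}

For $x$ in a block $B$, put $m_x^\pm=\mu_B^\pm(\sigma_x)$.

\begin{lemma}\label{L:block}
Fix $\Theta,\kappa>0$. Eventually, for every $g:\T_L\to[-1,1]$,
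\begin{equation}\label{E:block}
\mu\otimes\mu\Big(|\Gamma|\leq\Theta L^{d-1},\
\Big|\sum_xg_x(\sigma_x-m_x^{\bs_x})\Big|>\kappa n\Big)\leq e^{-L^{d-1/2}}.
\end{equation}
Eventually we also have
\begin{equation}\label{E:profile}
\mu\otimes\mu\big(|\Gamma|\leq\Theta L^{d-1},\ \rho(\sigma,m^*\bs)>\kappa\big)
\leq Ce^{-L^{d-1/2}},
\end{equation}
where $C$ may depend on $\kappa$.
\end{lemma}

\begin{proof}
Let $B^\circ$ consist of the sites of $B$ at distance more than $3K$ from
$B^c$. Reveal the inner boundary of $B$, the minus clusters in $B$ that meet
it, and the neighbors of these clusters. Let $\Lambda$ be the unrevealed part
of $B$, and let $E_B^+$ be the event $B^\circ\subset\Lambda$. Given the
revealed spins and those outside $B$, the law in $\Lambda$ is $\mu^+_\Lambda$.
Put
\[
Y_B^+=\mathbf 1_{E_B^+}\sum_{x\in B^\circ}g_x(\sigma_x-m_x^+),\qquad
a_B^+=\sum_{x\in B^\circ}\big|\mu_{B^\circ}^+(\sigma_x)-m_x^+\big| .
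\]
By the FKG inequality, the conditional mean of $Y_B^+$ given the spins outside
$B$ is at most $a_B^+$ in absolute value. Define $E_B^-,Y_B^-,a_B^-$
symmetrically.

The mean $\E\mu_\Lambda^\pm(\sigma_x)$ tends to $\pm m^*$ as the distance from
$x$ to $\Lambda^c$ grows. By monotonicity, $\E a_B^\pm=o(|B|)$. The costs in
different blocks are independent, so Hoeffding's inequality gives
$\sum_Ba_B^\pm=o(n)$ almost surely.

Fix $s\in\cS(\Theta L^{d-1})$, and sum $Y_B^{s}$ over the blocks on which $s$
is constant. By Azuma's inequality, this sum exceeds $\kappa n/2$ in absolute
value with probability at most $2\exp(-c\kappa^2L^{d-1/5})$. Now suppose
$\bs=s$. By Lemma~\ref{L:hull}, the event $E_B^s$ holds in each of these
blocks. The other blocks and the sets $B\setminus B^\circ$ contain $o(n)$
sites in all. A union bound over the $e^{C\Theta L^{d-1}}$ choices of $s$
proves \eqref{E:block}.

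For a fixed $g$, Hoeffding's inequality in the costs and the same union bound
give, almost surely,
\[
\sum_xg_x(m_x^{s_x}-m^*s_x)=o(n)
\quad\text{uniformly in }s\in\cS(\Theta L^{d-1}).
\]
Applying this and \eqref{E:block} to finitely many Fourier modes proves
\eqref{E:profile}.
\end{proof}

If $|\Gamma|\leq\Theta L^{d-1}$, the rescaled set $\{\bs=1\}$ has perimeter at
most $d\Theta$. The $\pm1$-valued functions with this perimeter bound form a
compact subset of $L^1$. On that subset, convergence in $\rho$ and in $L^1$ are
the same. We use this fact without further comment.

With probability tending to one we have $|\Gamma|\leq L^{d-3/2}$, and then
$\bs$ is within $o(1)$ of a constant in $L^1$. By \eqref{E:profile} and
Lemma~\ref{L:sym}, for every $\kappa>0$, almost surely
\begin{equation}\label{E:pure}
\mu(\rho(\sigma,m^*)\leq\kappa)\geq e^{-o(L^{d-1})}.
\end{equation}

\section{Proof of the Large Deviation Principle}\label{S:B}

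Consider the Ising model on a finite graph with arbitrary fields. Let $S_1,S_2$
be disjoint sets of sites. Let $\phi(a,b)$ be the logarithm of the total weight
of the configurations equal to $a$ on $S_1$ and to $b$ on $S_2$. Define
\[
T(S_1,S_2)=\phi(+,+)+\phi(-,-)-\phi(+,-)-\phi(-,+).
\]

\begin{lemma}\label{L:T}
\begin{enumerate}
\item $T$ is nonnegative, and it increases with $S_1$ and $S_2$.
\item Deleting an edge changes $T$ by at most $4\beta$. Deleting an edge inside
$S_1$ or inside $S_2$ does not change it. Moreover $T$ is additive over
connected components, and vanishes on a component that misses $S_1$ or $S_2$.
\item If $A_i$ is an event determined by the spins in $S_i$, then
\[
\mu(A_1\cap A_2)\,\mu(-A_1\cap-A_2)\leq
e^{T(S_1,S_2)}\mu(A_1\cap-A_2)\,\mu(-A_1\cap A_2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the FKG inequality, $\phi(a,b)-\phi(a',b)$ increases with $b$ whenever
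$a\geq a'$. In particular $T\geq0$. Adding a site $x$ to $S_1$ changes $T$ by
\[
\log\frac{\mu^{++}(\sigma_x=1)}{\mu^{+-}(\sigma_x=1)}
+\log\frac{\mu^{--}(\sigma_x=-1)}{\mu^{-+}(\sigma_x=-1)}\geq0,
\]
where the superscripts give the conditioning on $S_1,S_2$. This proves (1).
Part (2) is immediate from the definition.

For (3), put $\psi(a,b)=\phi(a,b)-\phi(a,-)-\phi(-,b)+\phi(-,-)$. This function
is nonnegative and increasing in each argument, and $\psi(+,+)=T$. For
arbitrary $a,a',b,b'$,
\[
\psi(a,b)+\psi(a',b')\leq\psi(a,+)+\psi(+,b')\leq T+\psi(a,b').
\]
Since $\psi(a',b)\geq0$, it follows that
\[
\phi(a,b)+\phi(a',b')\leq T+\phi(a,b')+\phi(a',b).
\]
Exponentiate, and sum over $a\in A_1$, $a'\in-A_1$, $b\in A_2$ and $b'\in-A_2$.
\end{proof}

A \emph{box} $Q\subset\R^d$ with axis $\nu$ is a right prism, with any center,
whose base is a $(d-1)$-dimensional cube of side $r$ orthogonal to $\nu$, and
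whose half-height is $\ell$. Its \emph{top} and \emph{bottom} are its lattice
sites within distance one of the corresponding faces. Let $T(Q)$ be
$T(\text{top},\text{bottom})$ for the graph induced on $Q\cap\Z^d$. If
$r\geq\ell\geq10d$, at most $C\ell r^{d-2}$ edges leave $Q$ through its sides.
For a large constant $C_1=C_1(d)$, define
\begin{equation}\label{E:tau}
\tau(\nu)=\inf\Big\{\frac{\E T(Q)}{2r^{d-1}}+C_1\beta\frac\ell r:\
Q\text{ has axis }\nu,\ r\geq\ell\geq10d\Big\}.
\end{equation}
Extend $\tau$ to $\R^d$ by positive homogeneity. It is finite, nonnegative,
even, and invariant under the symmetries of the lattice. By \eqref{E:conc},
each of the quantities $T$ below differs from its mean by $o(L^{d-1})$ almost
surely.

\begin{lemma}\label{L:tile}
Let $D$ be the torus $\T$ or a box, let $P\subset D$ be polyhedral, and let
$\delta>0$. In the lattice graph on $LD$, let $R_1$ and $R_2$ be the sites
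inside and outside $LP$ at distance more than $\ell_0$ from the interface
between them. If $\ell_0$ is a large enough constant, then
\[
\limsup_{L\to\infty}L^{1-d}\,\E T(R_1,R_2)\leq
2\int_{\partial P\cap D^\circ}\tau(\nu)\,d\mathcal H^{d-1}+\delta .
\]
Moreover $\tau$ is convex.
\end{lemma}

\begin{proof}
For each face of $P$, choose a box $Q$ that nearly attains \eqref{E:tau} for
the inner normal. Tile the dilated face with cubes of side $r+2\sqrt d$,
parallel to the base of $Q$. At each tile that is not within a suitable
constant distance of the edge of the face, place the integer translate of $Q$
whose center is nearest to that of the tile. These boxes are disjoint.

For large $\ell_0$, the sets $R_1,R_2$ miss the boxes. Enlarge $R_1$ to contain
the tops and all sites of $LP$ outside the boxes, and enlarge $R_2$ in the same
way. This increases $T$. Now delete the edges through the sides of the boxes,
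and the edges outside the boxes that join the two enlarged sets. There are at
most $C\ell r^{d-2}$ such edges per tile, and $O(L^{d-2})$ others. By
Lemma~\ref{L:T}(2), what remains of $T$ is the sum of the $T(Q)$. If $C_1$ is
large, the second term in \eqref{E:tau} pays for the deleted edges. This proves
the bound.

Let $\xi=\xi_1+\xi_2$, with $\xi_1,\xi_2$ linearly independent. Take a box $D$
with axis $\xi/|\xi|$, unit base and half-height $\ell$. Replace its midplane
by a fine sawtooth whose faces are normal to $\xi_1$ and $\xi_2$. By
\eqref{E:tau}, Lemma~\ref{L:T}(1) and the bound just proved,
\[
\tau(\xi)\leq\tau(\xi_1)+\tau(\xi_2)+C_1\beta\ell|\xi| .
\]
Let $\ell\to0$.
\end{proof}

\begin{lemma}[Lower bound]\label{L:lower}
For $u\in BV(\T;\{\pm1\})$ and $\kappa>0$, almost surely
\[
\liminf_{L\to\infty}L^{1-d}\log\mu(\rho(\sigma,m^*u)<\kappa)\geq-\cP(u).
\]
Also $\tau$ is a norm.
\end{lemma}

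\begin{proof}
The function $\tau$ is convex, hence continuous. So $u$ can be approximated in
$L^1$ by polyhedral functions with convergence of $\cP$, by polyhedral
approximation and Reshetnyak's continuity theorem \cite{Ma}. We may therefore
suppose that $P=\{u=1\}$ is polyhedral.

Take $R_1,R_2$ from Lemma~\ref{L:tile}, and let
\[
A_i=\{\rho(\sigma\mathbf 1_{R_i},m^*\mathbf 1_{R_i})\leq\kappa/3\}.
\]
Multiplication by $\mathbf 1_P$ is weakly continuous, so \eqref{E:pure} gives
$\mu(A_1\cap A_2)\geq e^{-o(L^{d-1})}$. Lemmas~\ref{L:T}(3) and \ref{L:sym} now
give
\begin{equation}\label{E:half}
\mu(A_1\cap-A_2)\geq\exp\{-\tfrac12T(R_1,R_2)-o(L^{d-1})\}.
\end{equation}
On $A_1\cap-A_2$ we have $\rho(\sigma,m^*u)<\kappa$ for large $L$. This proves
the bound.

Apply it to the slab $P=\{0<x_1<1/2\}$, for which $\cP=2\tau(e_1)$. The slab
has perimeter two, so it is not a limit of sets of perimeter at most one. By
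\eqref{E:peierls} and \eqref{E:profile} with $\Theta=1/d$, a small neighborhood
of its profile has probability at most $2e^{-\beta L^{d-1}/(2d)}$. Hence
$\tau(e_1)>0$. Convexity and the lattice symmetries give
$\tau(\xi)\geq\tau(e_1)\|\xi\|_\infty$.
\end{proof}

The upper bound needs a covering of the interface. Constants $C_u$ may depend
on $u$ but not on $\delta$.

\begin{lemma}\label{L:cover}
Let $u\in BV(\T;\{\pm1\})$ and let $\delta>0$ be small. There are finitely many
boxes $Q_k\subset\T$ with disjoint closures, axes $\nu_k$, sides $r_k$ and
half-heights $\ell_k\in[\delta r_k/2,\delta r_k]$, with these properties.
\begin{enumerate}
\item $\sum r_k^{d-1}\leq C_u$ and
$\sum\tau(\nu_k)r_k^{d-1}\geq\cP(u)-C_u\delta$.
\item Outside a set of volume $\delta^2r_k^d$, the function $u$ is $1$ on the
upper half of $Q_k$ and $-1$ on the lower half.
\item For large $L$ there are a shift $\theta_L\in[0,1)^d$ and a set
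$\cR\subset\T_L$ as follows. The set $\cR$ meets each lattice box
$LQ_k-\theta_L$ in its lower half. At most $C_u\delta L^{d-1}$ edges of its
boundary are not contained in one of these boxes.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $E=\{u=-1\}$. We use De Giorgi's structure theorem and the Lebesgue point
theorem \cite{Ma}. At almost every point of $\partial^*E$, all small centered
boxes with the normal as axis and half-height $\delta r$ satisfy (2). For these
boxes, up to errors $\delta r^{d-1}$, the perimeter of $E$ in the box is
$r^{d-1}$, it lies at heights less than $\delta r/2$ in absolute value, and its
$\tau$-weighted value is $\tau(\nu)r^{d-1}$. Vitali's theorem selects finitely
many disjoint closed boxes of this kind that miss at most $\delta$ of the
perimeter. This gives (1).

By (2) and Fubini's theorem, we can reduce the half-height to some
$\ell_k\in[\delta r_k/2,\delta r_k]$ so that the traces of $u$ on the top and
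bottom faces have the wrong sign on an area at most $C\delta r_k^{d-1}$. Form
$E'$ by replacing $E\cap Q_k$ with the lower half of $Q_k$, for each $k$. The
sides of $Q_k$ have area at most $C\delta r_k^{d-1}$. So the perimeter of $E'$
in the closed set $F=\T\setminus\bigcup Q_k^\circ$ is at most $C_u\delta$.

Let $\cR=\{x:(x+\theta)/L\in E'\}$. Averaged over $\theta\in[0,1)^d$, the
number of edges in (3) is at most $dL^{d-1}$ times the perimeter of $E'$ in the
$1/L$-neighborhood of $F$. For large $L$, some $\theta$ therefore satisfies
(3).
\end{proof}

\begin{lemma}[Upper bound]\label{L:upper}
For every $g\in\mathcal X$, almost surely
\[
\lim_{\kappa\to0}\limsup_{L\to\infty}L^{1-d}
\log\mu(\rho(\sigma,g)<\kappa)\leq-I(g).
\]
\end{lemma}

\begin{proof}
If $I(g)=\infty$, then for each $\Theta$ the function $g$ is at positive
distance from all $m^*u$ whose interface has area at most $d\Theta$. The claim
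follows from \eqref{E:peierls} and \eqref{E:profile} on letting
$\Theta\to\infty$.

Let $g=m^*u$ with $u\in BV$. By Lemma~\ref{L:sym}, it suffices to obtain the
rate $2\cP(u)$ for the event
\[
\{\rho(\sigma,g)<\kappa,\ \rho(\sigma',-g)<\kappa\}
\]
under $\mu\otimes\mu$. Fix $\delta$, and take the boxes of
Lemma~\ref{L:cover}. Write $V_k$ for the corresponding lattice boxes. Fix
$\Theta$ with $\beta\Theta/2>2\cP(u)$. By \eqref{E:peierls} and
\eqref{E:profile}, we may restrict to pairs for which
$|\Gamma|\leq\Theta L^{d-1}$ and, if $\kappa$ is small,
\[
\|\bs-u\|_1+\|\bs'+u\|_1\leq\delta^2\min_kr_k^d .
\]

\emph{Choice of sections.} Let $y$ be the height above the midplane of $V_k$.
Call a site in the upper half \emph{bad} unless $(\bs,\bs')=(+,-)$ throughout
the ball of radius $K$ around it. In the lower half use $(-,+)$ instead. Only
$CK^d\Theta L^{d-1}=o(n)$ sites are within distance $K$ of $\Gamma$. Hence
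$V_k$ has at most $C\delta^2(r_kL)^d$ bad sites. Among the layers
$\{j\leq y<j+1\}$ with integer $j\in[\ell_kL/4,\ell_kL/2]$, one therefore has
at most $C\delta(r_kL)^{d-1}$ bad sites. Choose such a layer, and similarly one
in the lower half.

Let $N$ be the set of bad sites in all the chosen layers. A layer has at most
$C(r_kL)^{d-1}$ sites. The number of possibilities for the layers and for $N$
is thus at most
\begin{equation}\label{E:entropy}
\exp\{C_u\delta\log(1/\delta)L^{d-1}\}.
\end{equation}
We fix one of them.

\emph{Exploration.} In $V_k\setminus N$, consider the nearest-neighbor clusters
of the set $\{(\sigma,\sigma')\neq(+,-)\}$ that meet the top. Let $S_k^+$
consist of the top, these clusters, their neighbors in $V_k$, and the sites of
$N$ in the upper layer. Define $S_k^-$ from the bottom, using $(-,+)$.

On our event these clusters do not reach the chosen layer. Otherwise a path in
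one of them would run from the top to a site of the layer that is not bad. The
final part of that path, in the ball of radius $K$ around the site, would lie
in $U$ and have diameter at least $K$. This contradicts Lemma~\ref{L:hull}. It
therefore suffices to bound the probability that
\begin{equation}\label{E:stay}
S_k^\pm\subset\{\pm y\geq\ell_kL/4\}\qquad\text{for all }k .
\end{equation}

Put $W_k=V_k\setminus(S_k^+\cup S_k^-)$. Let $\xi$ be the restriction of
$(\sigma,\sigma')$ to the complement $Y$ of $\bigcup W_k$. Every pair that
agrees with $\xi$ on $Y$ has the same exploration. So the event \eqref{E:stay}
is a disjoint union of cylinder sets $[\xi]$. A site of $S_k^+\setminus N$
adjacent to $W_k$ carries the value $(+,-)$. A site of $S_k^-\setminus N$
adjacent to $W_k$ carries $(-,+)$.

\emph{Exchange.} Exchange $\sigma$ and $\sigma'$ on the deterministic set
$\cR$. This is a bijection on pairs, so it maps the cylinders $[\xi]$ to
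disjoint cylinders $[\tilde\xi]$. We compare their probabilities.

The total field energy in $Y$ is unchanged. The bond energy in $Y$ changes only
on boundary edges of $\cR$ that lie in $Y$. By \eqref{E:stay} and
Lemma~\ref{L:cover}(3), there are at most $C_u\delta L^{d-1}$ of these.

Next sum over the spins in $W_k$. Let $Z_k^{ab}$ be the partition function of
$W_k$ with boundary condition $a$ on $S_k^+$, $b$ on $S_k^-$, and free sides.
The sum gives $Z_k^{+-}Z_k^{-+}$ for $\xi$ and $Z_k^{++}Z_k^{--}$ for
$\tilde\xi$, apart from the edges that touch $N$ or pass through the sides.
There are at most $C_u\delta L^{d-1}$ such edges in all. No edge joins $S_k^+$
to $S_k^-$, so in the graph $V_k$ we have
\[
\log\frac{Z_k^{++}Z_k^{--}}{Z_k^{+-}Z_k^{-+}}=T(S_k^+,S_k^-)\geq T(V_k),
\]
by Lemma~\ref{L:T}(1). Consequently
\[
\mu\otimes\mu([\xi])\leq
\exp\Big\{-\sum_kT(V_k)+C_u\delta L^{d-1}\Big\}\,\mu\otimes\mu([\tilde\xi]).
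\]
The last factors sum to at most one. By \eqref{E:tau} and concentration,
\[
T(V_k)\geq2(\tau(\nu_k)-C_1\beta\delta)(r_kL)^{d-1}-o(L^{d-1}).
\]
Together with \eqref{E:entropy} and Lemma~\ref{L:cover}(1), this gives the rate
$2\cP(u)-C_u\delta\log(1/\delta)$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:ldp}]
By Lemma~\ref{L:sym}, the bounds of Lemmas~\ref{L:lower} and \ref{L:upper} hold
with $\log\mu$ replaced by $\E\log\mu$. In that form they are deterministic.
Apply Lemma~\ref{L:sym} again to a countable base of balls. Then, outside a
single null set, both bounds hold at every point of $\mathcal X$. Since $\tau$
is a norm, $I$ has compact level sets. The local bounds and the compactness of
$\mathcal X$ give the theorem.
\end{proof}

\section{Solution of the Cournot Free Energy}\label{S:C}

\begin{proof}[Proof of Proposition~\ref{P:bulk}]
The inequality $-by^2+(h-\lambda)y\leq(h-\lambda)^2/(4b)$ gives the upper bound
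in \eqref{E:f}. The function being minimized is strictly convex, and at its
minimizer $y_*=(h-\lambda)/(2b)$ belongs to $\partial p(\lambda)$.

Choose points of differentiability $\lambda_1<\lambda<\lambda_2$, and write
$y_*$ as a convex combination of $p'(\lambda_1)$ and $p'(\lambda_2)$. Cut the
torus into two slabs with the corresponding volumes, at a cost $O(L^{d-1})$. In
slab $i$, keep only configurations with mean spin near $p'(\lambda_i)$. These
carry almost all of the Gibbs measure with uniform field $\lambda_i$. Their
free energy for $V_0$ is thus $p(\lambda_i)-\lambda_ip'(\lambda_i)$, up to an
arbitrarily small error. Letting $\lambda_i\to\lambda$ gives the lower bound
$p(\lambda)+(h-\lambda)y_*-by_*^2$, which is \eqref{E:f}.

The right side of \eqref{E:f} is differentiable with derivative $y_*$, so
$M/n\to y_*$ by convexity. Finally, $\lambda=0$ exactly when
$h/(2b)\in\partial p(0)$. Thus $f(h)=p(0)+h^2/(4b)$ for $|h|\leq2bm^*$, and $f$
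is strictly smaller elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:market}]
We first show that
\begin{equation}\label{E:wlower}
\mu(w)\geq\exp\{-(I_m+o(1))L^{d-1}\}.
\end{equation}
This needs finer control of $M$ than Theorem~\ref{T:ldp} provides. For finite
$b$, put $M_L=mn$.

Fix a small $\delta>0$, and let $\alpha=(1+m/m^*)/2$. Choose a polyhedral set
$P$ whose surface energy is at most $I_m+\delta$ and whose volume is very close
to $\alpha$. By averaging over positions, there are cubes $D_+,D_-$ of side
$\delta$ with $|P\setminus D_-|<\alpha<|P\cup D_+|$. Take $R_1,R_2$ from
Lemma~\ref{L:tile}.

For integers $0\leq t\leq\delta L$, take nested lattice cubes $D_t$ of side $t$
that exhaust $LD_+$, up to rounding. Put $R_1^t=R_1\cup D_t$ and
$R_2^t=R_2\setminus D_t$. For negative $t$, use $D_-$ and interchange the
indices. Cutting the boundary edges of $D_t$ and using Lemma~\ref{L:T} gives
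\[
T(R_1^t,R_2^t)\leq T(R_1,R_2)+C\delta^{d-1}L^{d-1}.
\]

Partition the event in \eqref{E:pure}, with a small $\kappa$, according to the
values of all the sums $a_i^t=\sum_{x\in R_i^t}\sigma_x$. There are
$e^{O(L\log L)}=e^{o(L^{d-1})}$ parts, so one has probability
$e^{-o(L^{d-1})}$. Fix its values $a_i^t$. The difference $a_1^t-a_2^t$ is
below $M_L$ at the first value of $t$ and above $M_L$ at the last. It changes
by $O(L^{d-1})$ at each step. Hence $|a_1^t-a_2^t-M_L|\leq CL^{d-1}$ for some
$t$.

Use this $t$ in \eqref{E:half}, with
$A_i=\{\sum_{x\in R_i^t}\sigma_x=a_i^t\}$. Lemma~\ref{L:sym} applies because
there are only polynomially many triples $(t,a_1^t,a_2^t)$. Only $O(L^{d-1})$
sites lie outside $R_1^t\cup R_2^t$. So eventually
\begin{equation}\label{E:window}
\mu(|M-M_L|\leq C_\delta L^{d-1})\geq\exp\{-(I_m+C\delta)L^{d-1}\}.
\end{equation}
For finite $b$ we have $w\geq e^{-O(L^{d-2})}$ on this event, and
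\eqref{E:wlower} follows.

For $b=\infty$, take a fixed set of at least $cn$ pairwise nonadjacent sites,
and condition on all other spins. The number $k$ of plus spins in the set is a
sum of independent Bernoulli variables, so its law $q$ is log-concave.
Eventually a positive fraction of these sites have $|\eta_x|\leq1$. Under every
exponential tilt with parameter in $[-1,1]$, the variance of $k$ is then at
least $cn$. Let $k'$ be an integer at distance $t=o(n)$ from the mean. A tilt
of size $O(t/n)$ moves the mean to $k'$, and an integer mean of such a sum is a
mode \cite{Da}. It follows that
\begin{equation}\label{E:tilt}
q(k')\geq(n+1)^{-1}e^{-Ct^2/n}.
\end{equation}

Discard from \eqref{E:window} the configurations with
$q(k)<e^{-(I_m+1)L^{d-1}}$. Their total probability is negligible. For the
others, Hoeffding's inequality puts $k$ within $CL^{d-1/2}$ of the mean. The
value $k_0$ that would make $M=M_L$ satisfies $|k_0-k|=O(L^{d-1})$. Take $k'$
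at distance $\lfloor L^{d-1/4}\rfloor$ from $k$, on the side of $k_0$.
Log-concavity and \eqref{E:tilt} give
\[
\log q(k_0)\geq\log q(k)-O(L^{-3/4}L^{d-1/2}).
\]
Summing over $k$ and averaging over the other spins proves \eqref{E:wlower} in
this case too.

Now let $F\subset\mathcal X$ be closed. For $\theta>0$ and large $L$,
\[
\mu(w\mathbf 1_F)\leq\mu\big(F\cap\{|M/n-m|\leq\theta\}\big)+e^{-c\theta^2n}.
\]
Apply Theorem~\ref{T:ldp} and let $\theta\to0$. By compactness, the resulting
rate is $\inf\{I(g):g\in F,\ \int g=m\}$. This equals $I_m$ for $F=\mathcal X$,
and it exceeds $I_m$ for $F=\{\rho(\cdot,\cM)\geq\kappa\}$. Together with
\eqref{E:wlower}, this proves the theorem.
\end{proof}

\section{Proof of the Selection of the Droplet}\label{S:D}

\begin{proof}[Proof of Theorem~\ref{T:drop}]
\emph{The minimizers.} Put $\gamma=(d-1)/d$. The Wulff inequality says that a
set of volume $v$ in $\R^d$ has surface energy at least $\omega v^\gamma$, for
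a constant $\omega>0$. Equality holds only for translates of the Wulff shape of
that volume. If the ratio of the two sides tends to one, the symmetric
difference from such a translate has volume $o(v)$ \cite{FMP}.

Let $E$ be a minimizer of volume $v$ on $\T$. Its energy is at most
$\omega v^\gamma$. Cut $\T$ open along coordinate hyperplanes that meet $E$ in
area at most $v$. This adds at most $Cv$ to the energy. As $v\to0$, all but
$o(v)$ of $E$ therefore lies in a cube of side $Cv^{1/d}$.

Let $g(t)$ be the volume of $E$ outside the concentric cube of side $t$, where
$Cv^{1/d}\leq t\leq1/2$. Split $E$ along this cube. Use the Wulff inequality
inside, and the isoperimetric inequality of the torus outside. For almost every
$t$,
\[
\omega v^\gamma+C|g'(t)|\geq\omega(v-g(t))^\gamma+c\,g(t)^\gamma .
\]
Since $g=o(v)$, this gives $-g'\geq c'g^\gamma$. Hence $g$ vanishes at some
$t=O(v^{1/d})$. For small $v$, the set $E$ thus lifts to $\R^d$ with the same
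energy, and it is a translate of $\cW$.

\emph{The Gaussian limit.} Let $\Phi_B$ be $\frac12\log(Z_B^+Z_B^-)$ less its
mean, and put $Y_L=n^{-1/2}\sum_B\Phi_B$. Since $\Delta_B$ is odd in $\eta$ and
$\Phi_B$ is even, they are centered and uncorrelated.

Pack $B$ with disjoint cubes $D$ of a fixed side $k$. The partial derivatives
of $\log Z_B^\pm-\sum_D\log Z_D^\pm$ at sites of these cubes are
$\beta\eps(\mu_B^\pm(\sigma_x)-\mu_D^\pm(\sigma_x))$. By monotonicity and the
Gaussian Poincar\'e inequality, this difference has variance $o(|B|)$ as
$L\to\infty$ and then $k\to\infty$. It follows that
$\operatorname{Var}\Delta_B/|B|\to a^2$ and
$\operatorname{Var}\Phi_B/|B|\to s^2$, uniformly in $B$, for some $a,s\geq0$.
Projecting $\Delta_B$ on the linear functions of $\eta$ gives
$a\geq\beta\eps m^*$.

By \eqref{E:conc} and independence, $X_L(z)-X_L(z')$ is subgaussian with
variance parameter at most $C\|u_z-u_{z'}\|_2^2\leq C|z-z'|$. The Lindeberg
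theorem and Kolmogorov's criterion give
\[
(Y_L,X_L)\Longrightarrow(sG,X)\qquad\text{in }\R\times C(\T),
\]
and show that $\max X_L$ is bounded in $L^2$. A continuous Gaussian process on
a compact metric space whose increments all have positive variance has almost
surely a unique maximizer \cite[Lemma 2.6]{KP}. This applies to $X$.

\emph{Restricted free energies.} Fix $\delta>0$, and then a much smaller
$\kappa>0$. Choose a $\delta$-net of at most $C\delta^{-d}$ points $y$ in
$L^{-1}\T_L$. Let
\[
\cN_y=\{\sigma:\rho(\sigma,m^*u_z)<\kappa\text{ for some }|z-y|\leq\delta\},
\qquad F_y=\log(\cZ\,\pi(\cN_y)).
\]
By Theorem~\ref{T:market}, $\pi(\bigcup\cN_y)\to1$. Therefore
\begin{equation}\label{E:max}
\log\cZ=\max_yF_y+O(\log(1/\delta)).
\end{equation}
By translation invariance, $\E F_y$ does not depend on $y$. Concentration and
Theorem~\ref{T:market} then show that $\pi(\cdot\mid\cN_y)$ eventually has
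density at most $e^{(I_m+1)L^{d-1}}$ with respect to $\mu$.

Sample $\sigma$ from $\pi(\cdot\mid\cN_y)$, and $\sigma'$ independently from
$\mu$. Take $\Theta$ with $\beta\Theta/2>I_m+1$. The exceptional events in
\eqref{E:peierls}, \eqref{E:block} and \eqref{E:profile} remain negligible for
this pair. If $\kappa$ is small, then $\|\bs-u_y\|_1\leq C\delta$ with
probability tending to one. Apply \eqref{E:block} with $g_x$ the sign of
$\pi(\sigma_x\mid\cN_y)-m_x^{u_y(x/L)}$. Taking expectations, we find that
eventually
\begin{equation}\label{E:grad}
\sum_x\big|\pi(\sigma_x\mid\cN_y)-m_x^{u_y(x/L)}\big|\leq C\delta n .
\end{equation}

Put $G_y=\sqrt n\,(Y_L+X_L(y))$. The derivative of $F_y$ in $\eta_x$ is
$\beta\eps\,\pi(\sigma_x\mid\cN_y)$. That of $G_y$ is
$\beta\eps\,m_x^{u_y(x/L)}$, except at the $o(n)$ sites of blocks that meet the
boundary of the droplet. By \eqref{E:grad}, eventually
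$|\nabla(F_y-G_y)|^2\leq C\delta n$, and this quantity is always at most $Cn$.

We use the Gaussian inequality $\|H-\E H\|_p\leq C_p\|\,|\nabla H|\,\|_p$
\cite{Pi} with $p=4d$. Summing $p$th moments over the net gives
\begin{equation}\label{E:approx}
\limsup_{L\to\infty}n^{-1/2}\,\E\max_y|F_y-\E F_y-G_y|
\leq C\delta^{-d/p}\delta^{1/2}=C\delta^{1/4}.
\end{equation}

\emph{Proof of (1).} Fix $\theta>0$. Since $X$ has a unique maximizer, there is
$c_\theta>0$ such that, with probability at least $1-\theta$ for large $L$,
\[
X_L(z)\leq X_L(z_L)-c_\theta\qquad\text{whenever }|z-z_L|\geq\theta .
\]
Take $\delta$ small, and use \eqref{E:approx} and the tightness of $X_L$. With
probability at least $1-2\theta$, every point of the net with
$|y-z_L|\geq\theta$ has $F_y\leq\max_{y'}F_{y'}-c_\theta\sqrt n/2$. The sets
$\cN_y$ for these points have total $\pi$-measure tending to zero. On the other
sets, $\rho(\sigma,m^*u_{z_L})\leq C(\theta+\delta)+\kappa$. This proves (1).

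\emph{Proof of (2).} Consider
\[
n^{-1/2}(\log\cZ-\E\log\cZ)-\big(Y_L+\max X_L-\E\max X_L\big).
\]
This variable is centered, and it is bounded in $L^2$ by \eqref{E:conc}. By
\eqref{E:max}, \eqref{E:approx} and tightness, it is arbitrarily close to a
deterministic number with arbitrarily high probability, once $L$ is large. So
it tends to zero in probability, and the limit law follows.

Finally, write $X(z)=a(1-2v)W(\T)+\tilde X(z)$. The process $\tilde X$ is
independent of $W(\T)$ and has spatial mean zero.Its maximum is therefore nonnegative and nonconstant, so it is not Gaussian. By
Cram\'er's theorem, its sum with an independent variable is not Gaussian
either.
\end{proof}

\end{document}
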